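# Convex Anderson Mixing Accelerates Strongly Monotone Equations in Proportion to Its Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constrained monotone equations, the weights of Anderson acceleration are taken nonnegative, so the method interpolates instead of extrapolating. We ask whether such a method can accelerate at all. For the residual step $x-\gamma F(x)$, the known global rate deteriorates in proportion to the memory $m$. We prove that for ill-conditioned equations the true rate improves in proportion to $m$. For every strongly monotone Lipschitz mapping with condition number $\kappa$ and every initial point, a suitable stepsize gives an R-linear factor of at most $1-(c_m-o(1))\kappa^{-2}$ as $\kappa\to\infty$, where $c_m=2(m+2)^3/(27(m+1)^2)$. No differentiability or safeguard is needed, and the underlying step need not be a contraction. The order in $m$ is optimal, and the constant is attained when warm starts are admitted. For affine mappings we also give an explicit bound valid for all $m$ and $\kappa$.

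## 1 Introduction

We consider the equation

$$F(x)=0,\qquad x\in\mathcal C,\tag{1}$$

where $\mathcal C\subset\mathbb R^n$ is closed and convex, a solution $x^*$ exists, and $F:\mathbb R^n\to\mathbb R^n$ satisfies

$$\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad \|F(x)-F(x')\|\le L\|x-x'\|\tag{2}$$

for all $x,x'\in\mathbb R^n$, with $0<\mu\le L$. The condition number is $\kappa=L/\mu$.

Jin, Wang and Deng [11] combined hyperplane projection methods [19] for (1) with Anderson acceleration (AA) [1]. To preserve feasibility they require the Anderson weights to be nonnegative, a variant known as EDIIS [12], and they point out that this turns extrapolation into interpolation. Their convergence proof uses a safeguard that makes the mixing a summable perturbation, so their rate estimates do not involve the memory $m$. This raises a question: *can convex mixing itself speed up the solution of a monotone equation, and what does a longer memory buy?*

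For unrestricted weights, Toth and Kelley [20] proved local convergence under a boundedness assumption on the weights. Evans et al. [9] expressed the improvement through a gain observed during the run. Garner, Lerman and Zhang [10] proved an improved factor for symmetric Jacobians, with a bound independent of $m$. Recent work on the speed and the global convergence of this variant includes [13, 17], and a globalization framework is given in [5]. Without modification, AA can fail to converge under (2), even for $n=m=1$ [15].

For nonnegative weights, the closest result is due to Chen and Kelley [7]. If the underlying map is a contraction with constant $c$, then EDIIS converges globally with R-linear factor $c^{1/(m+1)}$. For smooth maps the local factor is at most $c$. Further results for special nonsmooth maps and for $m=1$ appear in [3, 4].

Under (2), the best contraction constant that can be guaranteed for $I-\gamma F$ is $(1-\kappa^{-2})^{1/2}$. The plain iteration thus needs about $2\kappa^2$ steps to gain a factor $e$, and the global bound of [7] allows about $2(m+1)\kappa^2$. We replace this by a number of order $\kappa^2/m$. Our contributions are the following.

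- For fixed $m$ and large $\kappa$, convex mixing of the residual step converges globally under (2) alone. Its rate exceeds that of the best-tuned plain iteration by the asymptotic factor $4(m+2)^3/(27(m+1)^2)$ (Theorem 3.1 and Corollary 3.1). We know of no earlier global rate for Anderson mixing on nondifferentiable mappings that improves with $m$.
- The rate and the range of admissible stepsizes are exact over a class of warm starts (Theorem 4.1). From a single initial point, the order $m/\kappa^2$ is optimal among all stepsizes $\gamma\le1/L$ (Theorem 4.2).
- For affine $F$ and all $m$ and $\kappa$, a relative residual $\varepsilon$ is reached in $O((\kappa^2/m+\kappa\log2\kappa)\log(2\kappa/\varepsilon))$ iterations (Theorem 5.1).

These results concern the mixing step. They do not make it faster than the extragradient method, which has the optimal order $\kappa$ on this class (see [2]).

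Section 2 describes the method, and Section 3 proves the global rate. Section 4 contains the lower bounds, Section 5 treats large windows, and Section 6 concludes.

**Notation.** The norm is Euclidean. We write $F_j=F(x_j)$, $M=m+1$, $I_k=\{k-m,\dots,k\}$ and $\theta=\gamma L$. Throughout, $m\ge1$.

## 2 Convex Anderson Mixing

### 2.1 The Algorithm

> **Algorithm 1.** Input: $\gamma>0$ and a starting window $x_{-m},\dots,x_0$. Set $k=0$.
>
> **Step 1.** Choose any minimizer $a^k$ of $\|\sum_{j\in I_k}a_jF_j\|$ subject to $a_j\ge0$ and $\sum_ja_j=1$. Put $w_k=\sum_ja^k_jF_j$.
>
> **Step 2.** Set $x_{k+1}=\sum_{j\in I_k}a_j^k(x_j-\gamma F_j)$. Increase $k$ and return to Step 1.

A sequence generated in this way is called a *run*. The usual start from a single point corresponds to $x_{-m}=\dots=x_0$. General starting windows are also used in [8]. An index $j$ is *active* at time $k$ if $a_j^k>0$. The optimality conditions of Step 1 read

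$$\langle F_j,w_k\rangle\ge\|w_k\|^2\quad(j\in I_k),\qquad\text{with equality for active }j.\tag{3}$$

**Underlying step.** Algorithm 1 is the mixing step of [11, Algorithm 3], with constant relaxation and no safeguard, applied to the residual step in place of the hyperplane step. The relaxation is absorbed in $\gamma$.

**Constraint.** As in [11], $F$ is defined on all of $\mathbb R^n$. Its only zero is $x^*\in\mathcal C$, so $\|P_{\mathcal C}[x_k]-x^*\|\le\|F_k\|/\mu$. We therefore project only the output.

**Source of a gain.** For $F(x)=\mu x$ and $\gamma\mu<1$, a run from a single point is the plain iteration for every $m$. Mixing therefore cannot improve on the factor $1-\gamma\mu$. It can only reduce the loss caused by rotation, and so permit longer steps.

### 2.2 The Rate Function and Regular Windows

We write the stepsize as $\gamma=y\mu/L^2$. Then $\theta=y/\kappa$ and $\gamma\mu=\theta^2/y$. Define

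$$D_m(y)=\max_{1\le\nu\le M}\left\{\frac{y(M+1-\nu)}{M}-\frac{y^2}{2\nu}\right\},\qquad \delta(y)=\frac{D_m(y)}{y^2}.\tag{4}$$

The choice $\nu=1$ gives $y-y^2/2$, the exponent of the plain iteration.

**Definition 2.1.** Let $F_0\neq0$, $u=F_0/\|F_0\|$ and $\Pi=I-uu^\top$. The window $x_{-m},\dots,x_0$ is *$(S,P)$-regular* if, for all $i,j\in I_0$,

$$|\langle x_i-x_j,u\rangle|\le S\gamma\|F_0\|,\qquad \|\Pi(x_i-x_j)\|\le P\theta\gamma\|F_0\|,\qquad \big|\|F_i\|^2-\|F_j\|^2\big|\le2S\theta^2\|F_0\|^2.$$

A single point other than $x^*$ gives a $(0,0)$-regular window.

## 3 Convergence Analysis

We begin with two short lemmas. The first says that $F$ is almost affine on any segment along which it is only weakly monotone. It takes the place of differentiability. It is a known consequence of the transportation formula for enlargements [6, 16], and we include the proof.

**Lemma 3.1.** *For $x,x'\in\mathbb R^n$, $t\in[0,1]$ and $x_t=(1-t)x+tx'$,*

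$$\|F(x_t)-(1-t)F(x)-tF(x')\|^2\le L\langle F(x)-F(x'),x-x'\rangle .$$

*Proof.* Let $Q$ be the inner product on the right, $w=(1-t)F(x)+tF(x')$ and $r=F(x_t)-w$. Averaging the monotonicity inequalities for the pairs $(z,x)$ and $(z,x')$ gives

$$\langle F(z)-w,z-x_t\rangle\ge-t(1-t)Q\ge-Q/4 .$$

For $z=x_t-r/(2L)$, Lipschitz continuity bounds the left side by $-\|r\|^2/(4L)$. ∎

The second lemma shows that a large decrease of the residual restarts the method.

**Lemma 3.2.** *Let $l\ge1$, and let $\Delta$ bound the diameter of $\{F_j:j\in I_k\}$ for $l\le k<l+m$. If $\|F_j\|^2>\|F_l\|^2+\Delta^2$ for $l-m\le j<l$, then $x_l,x_{l+1},\dots$ is a run from the single point $x_l$.*

*Proof.* For $l\le k<l+m$ we have $\|w_k\|\le\|F_l\|$. By (3), an active index satisfies
$$\|F_j\|^2=\|w_k\|^2+\|F_j-w_k\|^2\le\|F_l\|^2+\Delta^2.$$
Hence no index $j<l$ is active at any time $k\ge l$. ∎

The next lemma is the main step.

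**Lemma 3.3.** *Let $y>0$, $0<\delta'<\delta(y)$ and $K\ge0$. There are $S,P\ge K$, an integer $N$ and $\theta_0>0$, depending only on $m,y,\delta',K$, with the following property. If $\gamma=y\mu/L^2$ and $\theta\le\theta_0$, then every run from an $(S,P)$-regular window has an index $1\le l\le N+m$ such that*

*(i) $\|F_l\|\le e^{-\delta'\theta^2l}\|F_0\|$;*

*(ii) $x_l,x_{l+1},\dots$ is a run from an $(S,P)$-regular window whose last point is $x_l$.*

*Proof.* Write $\delta=\delta(y)$. Choose an integer $S\ge\max\{K,M^3\}$ and put

$$k_1=M(S+1),\qquad C_1=S+k_1+1+\delta(k_1+M+1).$$

Next choose $N$ such that

$$\delta(N-k_1-4M)>1,\qquad(\delta-\delta')(N-m)>C_1.\tag{5}$$

Finally set $\tau=M^{-2}N^{-1/2}$ and $P=\max\{K,\,3N(S+N)\tau^{-N}\}$.

Suppose that no $\theta_0$ works. Then there is a sequence of mappings and runs, of arbitrary dimensions, with $\theta\to0$ and with no index $l$ as claimed. We suppress the index of this sequence and pass to subsequences freely. Scaling $x$ and $F$ by a common factor, we assume $\|F_0\|=1$. Constants in $O(\cdot)$ depend only on $m,y,S,P,N$.

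**Step 1: rescaling.** Induction on $j$ gives

$$\|x_j-x_0\|=O(\gamma),\qquad\|F_j-F_0\|=O(\theta)\qquad(j\le N+2m).\tag{6}$$

With $u=F_0$, write

$$x_j=x_0-\gamma(\xi_ju+\theta p_j),\qquad F_j=(1+\theta^2\sigma_j)u+\theta q_j,\qquad p_j,q_j\perp u .$$

From now on, indices are at most $N+m$. By (6), the quantities $\xi_j$, $q_j$ and $\theta\sigma_j$ are bounded. The algorithm gives

$$\xi_{k+1}=\sum_ja_j^k\xi_j+1+O(\theta),\qquad p_{k+1}=\sum_ja^k_j(p_j+q_j),\tag{7}$$

so the $p_j$ are bounded too. Strong monotonicity gives

$$(\xi_i-\xi_j)(\sigma_i-\sigma_j)+\langle q_i-q_j,p_i-p_j\rangle\le-(\xi_i-\xi_j)^2/y.\tag{8}$$

Put

$$s_j=\frac{\|F_j\|^2-1}{2\theta^2}=\sigma_j+\tfrac12\left(\theta^2\sigma_j^2+\|q_j\|^2\right).$$

Then $s_j-\sigma_j$ is bounded, and $s_l\le-\delta'l$ implies (i).

By regularity, $\sigma_j$ is bounded for $j\in I_0$. Let $j\in I_0$ minimize $\xi_j$. For $i\ge1$ and small $\theta$, (7) gives $\xi_i-\xi_j\ge1/2$. Thus $\sigma_i$ is bounded above by (8), and we may assume that every $\sigma_i$ converges in $[-\infty,\infty)$.

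Suppose that some limit is $-\infty$, and let $l\ge1$ be the first such index. Then (i) holds eventually. By (6), Lemma 3.2 applies with $\Delta=O(\theta)$ and gives (ii). This is a contradiction, so all the limits are finite.

The vectors $p_j,q_j$ span a space of bounded dimension. After applying isometries, we may assume that they converge, as do $\xi_j$ and $a^k$.

**Step 2: the limiting recursion.** Let $i$ and $i'$ be indices with the least and the greatest value of $\xi$. Given $j$, choose $t\in[0,1]$ with $\xi_j=(1-t)\xi_i+t\xi_{i'}$. Then

$$\|x_j-(1-t)x_i-tx_{i'}\|=O(\gamma\theta),\qquad\langle F_i-F_{i'},x_i-x_{i'}\rangle=O(\gamma\theta^2).$$

Lemma 3.1 and Lipschitz continuity give $q_j=(1-t)q_i+tq_{i'}+O(\theta^{1/2})$.

From here on, $\xi_j,\sigma_j,s_j,p_j,q_j,a^k$ denote the limits. Since $\xi_0=0$ and $q_0=0$, we have shown that $q_j=\xi_j\bar q$ for a single vector $\bar q$. Lipschitz continuity gives $\beta:=\|\bar q\|^2\le1$. Also $s_j=\sigma_j+\beta\xi_j^2/2$.

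On the simplex, the rescaled objectives $(\|\sum_ja_jF_j\|^2-1)/(2\theta^2)$ converge uniformly to

$$\sum_ja_j\sigma_j+\frac\beta2\Big(\sum_ja_j\xi_j\Big)^2.\tag{9}$$

Hence $a^k$ minimizes (9) over the weights on $I_k$. Let $V_k$ be the minimum value and $e_k=\sum_ja^k_j\xi_j$, so that $\xi_{k+1}=e_k+1$. With $h_j(e)=s_j-\frac\beta2(\xi_j-e)^2$, the optimality conditions are

$$h_j(e_k)\ge V_k\quad(j\in I_k),\qquad\text{with equality for active }j.\tag{10}$$

In particular, $V_k\le s_j$ for $j\in I_k$.

Define $\psi_j=\sigma_j+\langle\bar q,p_j\rangle+\xi_j/y$. Then (8) and (7) become, respectively,

$$\xi_i>\xi_j\ \Longrightarrow\ \psi_i\le\psi_j,\tag{11}$$

$$s_{k+1}=V_k+\frac\beta2-\frac1y+\psi_{k+1}-\sum_ja_j^k\psi_j.\tag{12}$$

All the nonlinearity of $F$ is now contained in the monotone scalar relation (11).

**Step 3: the iterates become ordered.** Call $i\ge1$ a *record* if $\xi_i>\xi_j$ for all $j<i$. If $k+1$ is a record, then (11) and (12) give

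$$s_{k+1}\le V_k+\frac\beta2-\frac1y.\tag{13}$$

We claim that $k+2$ is then a record as well, that is, $e_{k+1}>e_k$.

Suppose that $e_{k+1}\le e_k$. Since $\xi_{k+1}=e_k+1$, some $j\ne k+1$ is active at time $k+1$, and this $j$ lies in $I_k$. The function $h_{k+1}-h_j$ is affine, with slope $\beta(\xi_{k+1}-\xi_j)\ge0$. It is negative at $e_k$, because
$$h_{k+1}(e_k)\le V_k-1/y<h_j(e_k).$$
It is therefore negative at $e_{k+1}$, contrary to (10). This proves the claim.

By induction, $\xi_k\ge\min_{I_0}\xi_j+\lceil k/M\rceil$. Thus $\xi_{k_1}>\max_{I_0}\xi_j$, and a record occurs no later than $k_1$. For all $k\ge k_1$ we conclude that (13) holds and

$$0<\xi_{k+1}-\xi_k\le1.\tag{14}$$

We also need a bound on the initial phase that does not involve $P$. By (10) and (12),

$$s_{k+1}-\psi_{k+1}\le\sum_ja_j^k(s_j-\psi_j)+\tfrac12 .$$

Hence $s_{k_1}-\psi_{k_1}\le s_j-\psi_j+k_1/2$ for some $j\in I_0$. Here $\psi_{k_1}\le\psi_j$ by (11), and $s_j\le S$. Therefore

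$$V_{k_1}\le s_{k_1}\le S+k_1/2.\tag{15}$$

**Step 4: the decrease.** Let $k\ge k_1$ and $1\le d\le M$. Apply (10) at time $k+d$ to $j=k+1$ and use (13). With $\varphi(t)=t-t^2/2\le1/2$, this gives

$$V_{k+d}\le V_k-\frac1y+\beta\varphi(e_{k+d}-e_k).\tag{16}$$

Let $T=e_{k+M}-e_k$. We use (16) in two ways: $M$ times with $d=1$, together with the concavity of $\varphi$, and once with $d=M$. This yields

$$V_{k+M}-V_k\le-\frac My+\beta\Big(T-\frac{T^2}{2M}\Big),\qquad V_{k+M}-V_k\le-\frac1y+\beta\Big(T-\frac{T^2}2\Big).$$

Let $\nu$ be the maximizer in (4). Averaging these inequalities with weights $(M-\nu)/m$ and $(\nu-1)/m$ gives

$$V_{k+M}-V_k\le-\frac{M+1-\nu}y+\beta\Big(T-\frac{\nu T^2}{2M}\Big)\le-\frac{M+1-\nu}y+\frac M{2\nu}=-M\delta .$$

One more use of (16) covers an incomplete group of steps, so

$$V_{k'}\le V_k+\tfrac12-\delta(k'-k-M)\qquad(k'\ge k\ge k_1).\tag{17}$$

By (13), (15) and (17), $s_l\le C_1-\delta l$ for $l>k_1$. By (5), every $l\in I_N$ thus satisfies (i) for small $\theta$. It remains to verify (ii) for one of these indices.

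**Step 5: regularity is restored.** By (14), every window with indices at least $k_1$ has $\xi$-diameter at most $m$. Its residuals therefore have diameter at most $M\theta$ for small $\theta$. Since $m<S$, the window $I_N$ eventually satisfies the first condition of Definition 2.1.

Suppose that some $l\in(N-m,N]$ has $s_l<s_j-M^2$ for all $l-m\le j<l$. Then Lemma 3.2 gives (ii), a contradiction. So each $l\in(N-m,N]$ has an index $j\in[l-m,l)$ with $s_l\ge s_j-M^2$. By (10) and (13), we have $s_{l-1}\le s_j+\frac12$ and $s_l\le s_{l-1}+\frac12$. Hence $|s_l-s_{l-1}|\le M^2+\frac12$, and the oscillation of $s$ on $I_N$ is less than $M^3\le S$. This gives the third condition.

For the second condition, we show that the decrease (17) forces the points of $I_N$ to have common ancestors. Draw an arrow from $k+1$ to $j$ when $a_j^k>\tau$. Every positive index has an outgoing arrow, since $\tau<1/M$. For $i,i'\in I_N$, let $\mathcal A$ and $\mathcal A'$ be the sets of indices reachable from $i$ and from $i'$, including the starting index. Each set meets every block of $M$ consecutive integers in $[1,N]$.

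Suppose that $\mathcal A\cap\mathcal A'=\emptyset$. Let $l_0$ be the first element of $\mathcal A$ greater than $k_1+m$. Given $l_r$ in one of the two sets, let $l_{r+1}$ be the first larger element of the other set, as long as one exists. Then $l_0\le k_1+2M$, and the last term satisfies $l_R\ge N-m$.

Write $l=l_r$ and $l'=l_{r+1}$. By the choice of $l'$, all arrows from $l'$ end below $l$, and hence in $I_{l-1}$. Their weights, renormalized to have sum one, are feasible for (9) at time $l-1$. The discarded mass is at most $M\tau$, so the mean $e'$ of $\xi$ under the new weights satisfies $|e'-e_{l'-1}|\le M^2\tau$. By the equality case of (10), the value of (9) at these weights is $V_{l'-1}+\frac\beta2(e'-e_{l'-1})^2$. Thus

$$V_{l-1}\le V_{l'-1}+\frac1{2N}.$$

Summing gives $V_{l_0-1}\le V_{l_R-1}+\frac12$. This contradicts (17) and the first inequality in (5). Therefore $\mathcal A\cap\mathcal A'\neq\emptyset$.

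We finish with the usual contraction argument for stochastic matrices [18]. Define probability vectors $\Lambda_i$ on $I_0$ by taking the unit mass at $i$ for $i\in I_0$, and $\Lambda_{k+1}=\sum_ja_j^k\Lambda_j$. If $l\in\mathcal A\cap\mathcal A'$, then both $\Lambda_i$ and $\Lambda_{i'}$ dominate $\tau^N\Lambda_l$. Also $\|q_j\|\le S+N$ for $j\le N$. So by (7), $p_i$ lies within $N(S+N)$ of $\sum_{j\in I_0}\Lambda_i(j)p_j$. It follows that

$$\|p_i-p_{i'}\|\le(1-\tau^N)P+2N(S+N).$$

The new reference direction is $F_N/\|F_N\|=u+\theta q_N+o(\theta)$. If $\Pi'$ is the corresponding projector, then

$$\limsup\frac{\|\Pi'(x_i-x_{i'})\|}{\theta\gamma\|F_N\|}\le\|p_i-p_{i'}\|+m\|q_N\|\le(1-\tau^N)P+(2N+m)(S+N)<P .$$

Thus $l=N$ satisfies (i) and (ii) for small $\theta$, which is the final contradiction. ∎

The global rate now follows.

**Theorem 3.1.** *Let $y>0$ and $0<D<D_m(y)$. There is $\kappa_0=\kappa_0(m,y,D)$ with the following property. For every $n$ and every $F$ satisfying (2) with $\kappa\ge\kappa_0$, every run of Algorithm 1 from a single point with $\gamma=y\mu/L^2$ satisfies*

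$$\|F_k\|\le2\exp(-Dk/\kappa^2)\,\|F_0\|\qquad(k\ge0).$$

*The same holds for $(K,K)$-regular starting windows, with $\kappa_0$ depending also on $K$.*

*Proof.* A run from the single point $x^*$ is constant, so assume $F_0\ne0$. Apply Lemma 3.3 repeatedly with $\delta'=D/y^2$, noting that $\delta'\theta^2=D/\kappa^2$. This gives indices $0=l_0<l_1<\cdots$, with gaps at most $N+m$, such that $\|F_{l_r}\|\le\exp(-Dl_r/\kappa^2)\|F_0\|$. Between consecutive indices, (6) gives $\|F_k\|\le(1+O(\theta))\|F_{l_r}\|$. The total additional factor is at most $2$ when $\theta=y/\kappa$ is small. ∎

**Corollary 3.1.** *We have $D_m(y)>0$ exactly when $0<y<\bar y_m:=\frac{(m+2)^2}{2(m+1)}$. The maximum of $D_m$ is attained at $y_m$ and equals $c_m$, where*

$$y_m=\frac{2(m+2)^2}{9(m+1)},\qquad c_m=\frac{2(m+2)^3}{27(m+1)^2}.$$

*Hence, for fixed $m$ and $\kappa\to\infty$, the stepsize $y_m\mu/L^2$ gives $\|F_k\|\le\varepsilon\|F_0\|$ within $(c_m^{-1}+o(1))\kappa^2\log(2/\varepsilon)$ iterations, for every $\varepsilon\in(0,1)$.*

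*Proof.* For fixed $\nu$, the expression in (4) is positive exactly when $0<y<2\nu(M+1-\nu)/M$. This upper limit is largest at $\nu=(M+1)/2$. The maximum of the expression over $y$ is $\nu(M+1-\nu)^2/(2M^2)$, attained at $y=\nu(M+1-\nu)/M$. It is largest at $\nu=(M+1)/3\in[1,M]$. ∎

**Remark 3.1.** Table 1 compares these constants with those of the plain iteration. For $m\ge6$ we have $y_m>2$. At this stepsize the plain iteration diverges on some linear equations satisfying (2), so convergence is produced by the mixing itself.

**Table 1.** Limiting constants as $\kappa\to\infty$.

| $m$ | no mixing | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| stepsize limit $\bar y_m$ | 2 | 2.25 | 2.67 | 3.13 | 4.08 | 6.55 | 11.52 |
| best stepsize $y_m$ | 1 | 1 | 1.19 | 1.39 | 1.81 | 2.91 | 5.12 |
| speed-up $2c_m$ | 1 | 1 | 1.05 | 1.16 | 1.41 | 2.12 | 3.58 |

## 4 Sharpness of the Rate

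In this section we identify $\mathbb R^2$ with $\mathbb C$ and take $F(x)=\lambda x$. This mapping satisfies (2) when $\operatorname{Re}\lambda\ge\mu$ and $|\lambda|\le L$. The first result shows that, to leading order, these mappings are the worst in the whole class.

**Theorem 4.1.** *Let $y>0$ and $D>D_m(y)$. There is $K$ such that the following holds for all sufficiently large $\kappa$ and $\gamma=y\mu/L^2$. Some linear mapping on $\mathbb R^2$ satisfying (2) has a $(K,K)$-regular starting window from which*

$$\|F_k\|\ge\exp(-Dk/\kappa^2)\|F_0\|\qquad(k\ge0).$$

*In particular, such runs can diverge when $y>\bar y_m$.*

*Proof.* Fix $\omega>0$ and $\eta\in\mathbb R$, and put $z=\exp(-\eta\theta^2+\mathrm i\omega\theta)$. Let $w$ be the point of least modulus in $\operatorname{conv}\{z^{-d}:1\le d\le M\}$. It is nonzero for small $\theta$. Define $\lambda$ by $1-\gamma\lambda=1/w$. If $x_j=z^j$ on $I_k$, then
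$$x_{k+1}=(1-\gamma\lambda)z^{k+1}w=z^{k+1}.$$
So the window $x_j=z^j$, $j\in I_0$, generates the run $x_k=z^k$.

We next estimate $\lambda$. The argument of $w$ is $-t\omega\theta$ for some $t\in[1,M]$. By the projection theorem, this $t$ maximizes $\min_d\operatorname{Re}(z^{-d}e^{\mathrm it\omega\theta})$, and the maximum is $|w|$. Uniformly on $[1,M]$, this function equals $1+\theta^2\chi(t)+O(\theta^4)$, where

$$\chi(t)=\min_{1\le d\le M}\left\{\eta d-\tfrac12\omega^2(d-t)^2\right\}.$$

The function $\chi$ is strictly concave. Let $t^*$ be its maximizer on $[1,M]$. Then

$$\frac{\gamma\operatorname{Re}\lambda}{\theta^2}\to\chi(t^*)+\frac{(\omega t^*)^2}2,\qquad\frac{\gamma|\lambda|}\theta\to\omega t^*.\tag{18}$$

Let $\nu$ be the maximizer in (4), and first take $\omega=1/\nu$ and $\eta=\delta(y)$. Put

$$f(d)=\eta d-\frac{(d-\nu)^2}{2\nu^2}+\frac12-\frac1y,\qquad\Gamma=\frac1{2\nu^2}-\frac1{My}.$$

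The function $f$ is concave, with $f(1)=(\nu-1)\Gamma$ and $f(M)=-M(M-\nu)\Gamma$. The optimality of $\nu$ leaves three cases.

- If $1<\nu<M$, then $\Gamma=0$ and $f(1)=f(M)=0$.
- If $\nu=1$, then $\Gamma\le0$ and $f(1)=0\le f(M)$.
- If $\nu=M$, then $\Gamma\ge0$ and $f(M)=0\le f(1)$.

In each case $\min_df(d)=0$, and moving $t$ away from $\nu$ lowers a term that attains the minimum in $\chi(\nu)$. Hence $t^*=\nu$, and the limits in (18) are $1/y$ and $1$.

To obtain strict inequalities, take $r<1$ close to $1$. Make the above choice for $r^3y$ in place of $y$, and then replace $(\omega,\eta)$ by $(r\omega,r^2\eta)$. The limits in (18) become $1/(ry)$ and $r$. Thus $\operatorname{Re}\lambda>\mu$ and $|\lambda|<L$ for small $\theta$. Moreover,
$$-\kappa^2\log|z|=y^2r^2\delta(r^3y)<D$$
when $r$ is close enough to $1$.

Finally, for $j\in I_0$ we have $x_j=1+\mathrm ij\omega\theta+O(\theta^2)$ and $|x_j|=1+O(\theta^2)$. Also $\gamma|F_0|\sim r\theta$ and $F_0/|F_0|=-\mathrm i+O(\theta)$. So the window is $(K,K)$-regular with $K$ independent of $\kappa$. ∎

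The next bound uses a single initial point and holds for all $m$.

**Theorem 4.2.** *Let $\kappa\ge2$, $0<\gamma\le1/L$ and $\lambda=\mu-\mathrm i\sqrt{L^2-\mu^2}$. Every run for $F(x)=\lambda x$ from a single point $x_0\ne0$ satisfies*

$$\liminf_{k\to\infty}\|F_k\|^{1/k}\ge\exp\left(-3(m+1)/\kappa^2\right).$$

*Proof.* We may assume $F_0=1$. Let $g=1-\gamma\lambda$, $c=\operatorname{Re}g=1-\gamma\mu$ and $\vartheta=\arg g\in(0,\pi/2)$. Then $F_{k+1}=gw_k$ and $\langle F_{k+1},w_k\rangle=c|w_k|^2$.

Together with (3), this shows inductively that $w_k\neq0$ and that all residuals in $I_k\cup I_{k+1}$ make acute angles with $w_k$. We can therefore choose real arguments $\phi_k$ of $w_k$ and $\alpha_j$ of $F_j$ as follows: $\alpha_j=0$ for $j\le0$, $\alpha_{k+1}=\phi_k+\vartheta$, and $\phi_k$ lies between the extreme values of $\alpha_j$ on $I_k$.

We claim that both sequences are nondecreasing. Suppose that $\alpha_j\le\alpha_{k+1}$ for all $j\le k$, but $\phi_{k+1}<\phi_k$. Then some $j\ne k+1$ is active at time $k+1$. The ratio $\langle F_{k+1},e^{\mathrm i\phi}\rangle/\langle F_j,e^{\mathrm i\phi}\rangle$ has logarithmic derivative
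$$\tan(\alpha_{k+1}-\phi)-\tan(\alpha_j-\phi)\ge0$$
on $[\phi_{k+1},\phi_k]$. By (3), the ratio is at least $1$ at $\phi_{k+1}$ and at most $c<1$ at $\phi_k$. This contradiction proves the claim. In particular, $\phi_k\ge\phi_{k-M}+\vartheta$ for $k\ge M$, so $\phi_k\ge\vartheta\lfloor k/M\rfloor$.

We now show by induction that $|w_k|\ge c^k(|g|/c)^{\phi_k/\vartheta}$. Choose an active $j$ with $\alpha_j\ge\phi_k$. If $j\le0$, then $\phi_k=0$ and $|w_k|=1$. Otherwise $t=\phi_k-\phi_{j-1}\in[0,\vartheta]$, and (3) with the concavity of $\log\cos$ gives

$$|w_k|=|g|\cos(\vartheta-t)\,|w_{j-1}|\ge c\,(|g|/c)^{t/\vartheta}|w_{j-1}| .$$

This completes the induction.

Since $|F_k|\ge|w_k|$, the lower limit is at least $\rho=c(|g|/c)^{1/M}$. Using $\theta\le1$ and $\kappa\ge2$, we obtain

$$-\log\rho\le-\log\Big(1-\frac\theta\kappa\Big)-\frac1{2M}\log\Big(1+\frac{3\theta^2}4\Big)\le\frac{3\theta}{2\kappa}-\frac{3\theta^2}{16M}\le\frac{3M}{\kappa^2}.\qquad∎$$

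## 5 Large Windows for Affine Equations

The threshold $\kappa_0$ in Theorem 3.1 comes from compactness and is not explicit. For affine mappings no threshold is needed. The proof uses a frequency-domain multiplier, in the spirit of [14].

**Theorem 5.1.** *Let $F(x)=A(x-x^*)$ satisfy (2). Let $J\ge1$ be an integer with $2^J\le\min\{M,2\kappa\}$, and let*

$$0<\gamma\le\min\left\{\frac{2^J\mu}{\pi^2L^2},\ \frac1{4\pi JL}\right\}.$$

*Every run from a single point satisfies*

$$\|F_k\|\le\frac7{\gamma\mu}\Big(1+\frac{\gamma\mu}{10}\Big)^{-k}\|F_0\| .$$

*Proof.* Put $G=I-\gamma A$, so that $F_{k+1}=Gw_k$ and $\|G\|\le1.08$.

Define a probability vector $(b_d)$ supported on $1,2,4,\dots,2^J$. Take $b_{2^j}=2^{-j}/(2J)$ for $1\le j<J$ and $b_{2^J}=2^{-J-1}$, and place the remaining mass, which is at least $1/2$, at $d=1$. Then $b_{2^j}\ge2^{-j}/(2J)$ for $0\le j\le J$, and $\sum_ddb_d\le2$.

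Let $p(z)=\sum_db_dz^d$ and $h(t)=1-p(e^{\mathrm it})$ for $|t|\le\pi$. We have $|h(t)|\le2|t|$, and we claim that

$$\theta|h(t)|\le\operatorname{Re}h(t)+\gamma\mu/2.\tag{19}$$

If $2^J|t|>\pi/2$, choose $j\le J$ with $\pi/2<2^j|t|\le\pi$. Then
$$\operatorname{Re}h(t)\ge b_{2^j}\ge|t|/(2\pi J)\ge2\theta|t|.$$
Otherwise, the term $d=2^J$ gives $\operatorname{Re}h(t)\ge2^{J+1}t^2/\pi^2$. Hence
$$2\theta|t|-\operatorname{Re}h(t)\le\pi^2\theta^2/2^{J+1}\le\gamma\mu/2.$$
This proves (19).

Since $I-p(e^{\mathrm it})G=hI+\gamma A-\gamma hA$, its Hermitian part is at least $\frac{\gamma\mu}2I$. Put $R=1+\gamma\mu/10$. Then $R^{2^J}\le e^{\theta/5}\le1.02$, and $\|G\|(p(R)-1)\le\gamma\mu/4$. The Hermitian part of $I-p(Re^{\mathrm it})G$ is therefore at least $\frac{\gamma\mu}4I$.

Fix $N$. Let $\hat w_k=R^kw_k$ for $0\le k\le N$ and $\hat w_k=0$ otherwise, and put $t_k=\sum_{d>k}b_d$. Parseval's identity, followed by (3) for $j=k+1-d$ with weights $b_d$, gives

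$$\frac{\gamma\mu}4\sum_k\|\hat w_k\|^2\le\sum_k\Big\langle\hat w_k-\sum_db_dR^dG\hat w_{k-d},\,\hat w_k\Big\rangle\le\sum_{k\ge0}R^kt_k\langle F_0,\hat w_k\rangle .$$

Here $t_k=0$ for $k\ge2^J$, and $\sum_kt_k^2\le\sum_kt_k\le2$. The Cauchy–Schwarz inequality gives $\|\hat w_k\|\le5.8\|F_0\|/(\gamma\mu)$. The result follows from $F_{k+1}=Gw_k$. ∎

**Remark 5.1.** For the largest admissible $J$ and $\gamma$,

$$\frac1{\gamma\mu}=O\Big(\frac{\kappa^2}m+\kappa\log2\kappa\Big).$$

Combining this with Theorem 4.2, the best-tuned worst-case factor on affine equations, over $\gamma\le1/L$, is $\exp(-\Theta(m/\kappa^2))$. This holds uniformly for $\kappa\ge2$ and $m\le\kappa/\log2\kappa$.

## 6 Conclusions

Nonnegative Anderson weights do accelerate the residual iteration. On ill-conditioned strongly monotone equations the speed-up is global, grows linearly with the memory, and needs neither smoothness nor a safeguard. The reason is that a monotone Lipschitz mapping is nearly affine along any stretch on which the method is slow, and the least-squares weights then keep the iterates ordered.

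Several questions remain open. We have no explicit value of $\kappa_0$ for nonlinear mappings. From a single initial point, we have shown $c_m$ to be optimal only up to an absolute factor. We also do not know whether the speed-up survives a projection onto $\mathcal C$ inside every step, or whether the logarithm in Remark 5.1 is necessary.
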